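# EXACT CRITICAL RATES FOR PATHS VERSUS BASIS FUNCTIONS IN AMERICAN OPTION PRICING

Claude

*Autonomous unpublished manuscript*

Regression methods price an American option by fitting its continuation values to simulated paths. Glasserman and Yu showed that, with polynomials of degree $K$, worst-case convergence requires the number of paths $N$ to be exponential in $K$ for Brownian motion and in $K^2$ for geometric Brownian motion. They found the constant in the exponent only for Brownian motion over a single period. We find it for both processes, for any number of exercise dates and for every moment of the error of order greater than one. The multiperiod constant is the largest of the single-period constants, so it does not accumulate over the dates. We also show that the phenomenon is not confined to the worst case. For a fixed Bermudan put or call in the Black–Scholes model, with any strike, we determine the critical value of $\log N$ for the mean square error of the price to within $O(K)$.

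*Key words and phrases.* Optimal stopping, Monte Carlo methods, quasi-regression, orthogonal polynomials.

**1. Introduction.** The price of an American option is the value of an optimal stopping problem, and in high dimensions this value is usually computed by simulation. The methods of Carrière [4], Longstaff and Schwartz [14] and Tsitsiklis and Van Roy [17] move backward through the exercise dates $t_1<\dots<t_m$. At each date they replace the continuation value by a combination of basis functions fitted to $N$ simulated paths. Convergence for a fixed basis is proved in [5, 17].

Glasserman and Yu [9] let the basis grow with $N$. They studied polynomials of degree $K$ and quasi-regression, in which the Gram matrix of the basis is known exactly. Over a single period they found the critical value $2\log(2+\sqrt{t_2/t_1})$ of $\log N/K$ for Brownian motion. For geometric Brownian motion they placed the critical value of $\log N/K^2$ between $3t_1+t_2$ and $5t_1+t_2$. Over several periods, their sufficient value of $\log N$ grows in proportion to the number of remaining dates, while their necessary value does not.

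Gerhold [8] extended this analysis to Lévy–Meixner processes, with a multiperiod bound derived from that of [9]. Kim [11] proved convergence with several underlying assets, again with exponentially many paths. Much smaller samples suffice when the state space is bounded or the fitted functions are truncated or constrained; see Stentoft [15], Egloff [7], Zanger [18] and Bayer, Redmann and Schoenmakers [1]. Those results concern different algorithms. To our knowledge, both gaps in [9] have remained open.

We close them and go further in two directions.

- Over a single period we find the exact order of the worst-case error. The lognormal constant is $4t_1+t_2$ (Theorems 1 and 2).
- For any Markov process and basis, the multiperiod problem needs no more paths than its hardest single period, up to a factor of order $m^2$ (Theorem 3 and Corollary 1).
- We find the critical constant for every moment $p>1$ of the error, at every date. This includes the price at time zero, whereas the lower bounds in [8, 9] concern only the fitted coefficients (Theorem 4).
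- For a fixed put or call in the lognormal model, the critical value of $\log N/K^2$ is $4t_{m-2}$ (Theorem 5).

As in [9], the error studied is the sampling error. The bias caused by projecting onto a finite basis is a separate question.

Several of our tools are familiar. The diagonal of the reproducing kernel is a standard measure of sampling error in least squares [6] and in quasi-regression [10]. The Vandermonde form of the lognormal Gram matrix was used in [9], and its inverse belongs to the theory of Stieltjes–Wigert polynomials [2, 3]. Our Hermite estimates are versions of the classical Plancherel–Rotach and $L^p$ asymptotics [12, 16]. We prove the forms that we need.

Section 2 describes the algorithm and the two models. Sections 3 and 4 give the single-period and multiperiod results, and Sections 5 and 6 contain the remaining proofs.

**2. Problem formulation.**

2.1. *The algorithm.* Let $S$ be a Markov process with $S(0)$ fixed, and let $0=t_0<t_1<\dots<t_m$ with $m\ge2$. Write $S_n=S(t_n)$, let $\mu_n$ be its law, and let $\|\cdot\|_n$ be the norm of $L^2(\mu_n)$. Exercise at $t_n$ pays $h_n(S_n)\ge0$, with $\|h_n\|_n<\infty$.

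For $n\ge1$, let $\psi_n=(\psi_{n0},\dots,\psi_{nK})^\top$ be basis functions with $\psi_{n0}\equiv1$, span $\mathcal P_n$ and nonsingular Gram matrix $\Psi_n=\mathsf E[\psi_n(S_n)\psi_n(S_n)^\top]$. Set
$$R_n(x,y)=\psi_n(x)^\top\Psi_n^{-1}\psi_n(y),\qquad \kappa_n(x)=R_n(x,x)^{1/2}.$$
At time zero, $\mathcal P_0$ consists of the constants and $R_0=\kappa_0=1$. The reproducing property gives
$$\|R_n(x,\cdot)\|_n=\kappa_n(x)=\sup_{g\in\mathcal P_n,\ \|g\|_n\le1}|g(x)|\ge1,\qquad \int R_n(x,y)\,\mu_n(dy)=1, \tag{1}$$
and $\|\kappa_n\|_n^2\le K+1$.

The exact and simulated projections of a function $f$ of $S_{n+1}$ are
$$\Pi_nf=\mathsf E[f(S_{n+1})R_n(S_n,\cdot)],\qquad \hat\Pi_nf=\frac1N\sum_{i=1}^Nf(S_{n+1}^{(i)})R_n(S_n^{(i)},\cdot).$$
A new batch of $N$ independent paths is drawn for each $n=m-1,\dots,0$. Starting from $C_m=\hat C_m=0$, define
$$V_n=\max\{h_n,C_n\},\quad C_n=\Pi_nV_{n+1},\qquad \hat V_n=\max\{h_n,\hat C_n\},\quad \hat C_n=\hat\Pi_n\hat V_{n+1}.$$
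This is the algorithm of [9], Section 2.2, and $\hat V_0$ is the estimated price. Let $\mathcal F_n$ be the $\sigma$-field generated by the batches for dates $n,\dots,m-1$.

Since $\Pi_n$ is a contraction and $V_n^2\le h_n^2+C_n^2$,
$$\|C_n\|_n^2\le\sum_{j>n}\|h_j\|_j^2. \tag{2}$$
For a deterministic $f$,
$$\mathsf E\|\hat\Pi_nf-\Pi_nf\|_n^2=\frac1N\Big(\mathsf E[f(S_{n+1})^2\kappa_n(S_n)^2]-\|\Pi_nf\|_n^2\Big). \tag{3}$$
We therefore measure the difficulty of the $n$th period by
$$\Lambda_n=\sup\{\mathsf E[g(S_{n+1})^2\kappa_n(S_n)^2]:\ g\in\mathcal P_{n+1},\ \|g\|_{n+1}\le1\}.$$
Note that $\Lambda_0=1$.

2.2. *The two settings.* Let $W$ be a standard Brownian motion, and let $r_n=\sqrt{t_n/t_{n+1}}$.

In the *normal setting*, $S=W$ and $\psi_{nk}(x)=H_k(x/\sqrt{t_n})$, where $H_k=He_k/\sqrt{k!}$ is the orthonormal Hermite polynomial.

In the *lognormal setting*, $S(t)=e^{W(t)-t/2}$ and $\psi_{nk}(S_n)=e^{kW(t_n)-k^2t_n/2}$. We also use the functions $\phi_{nk}(S_n)=e^{kW(t_n)-k^2t_n}$, which have unit norm.

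In both settings $\mathcal P_n$ is the space of polynomials of degree at most $K$. Limits are taken as $K\to\infty$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the dates and on other fixed data, but not on $K$ or $N$. We write $\|\cdot\|_{L^p}$ for the norm of a random variable.

**3. Single-period problem.** Following [9], let $Y=\sum_{k=0}^Ka_k\psi_{2k}(S_2)$ and $\beta=\Psi_1^{-1}\mathsf E[Y\psi_1(S_1)]$. Let $\tilde\beta$ be obtained by replacing this expectation with an average over $N$ paths. When $|\beta|=1$,
$$\mathsf{MSE}(\tilde\beta):=\mathsf E|\tilde\beta-\beta|^2=\frac1N\Big(\mathsf E|Y\Psi_1^{-1}\psi_1(S_1)|^2-1\Big). \tag{4}$$

3.1. *Normal setting.* Let $\rho=t_2/t_1$.

THEOREM 1. *In the normal setting, as $K\to\infty$ and uniformly in $N$,*
$$\sup_{|\beta|=1}\mathsf{MSE}(\tilde\beta)\asymp\frac{(2+\sqrt\rho)^{2K}}{KN}.$$

This turns Theorem 1 of [9] into a necessary and sufficient condition for convergence. The proof uses the following lemma, proved in Section 5.

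LEMMA 1. *In the normal setting, for $1\le n\le m-1$,*
$$\Lambda_n\asymp\mathsf E[\psi_{n+1,K}(S_{n+1})^2\psi_{nK}(S_n)^2]\asymp(1+2r_n)^{2K}/K.$$

PROOF OF THEOREM 1. Here $\Psi_1=I$ and $\beta_k=\rho^{-k/2}a_k$. Thus $|\beta|=1$ implies $\mathsf EY^2\le\rho^K$, and the expectation in (4) is at most $\rho^K\Lambda_1$. For $Y=\rho^{K/2}\psi_{2K}(S_2)$ it is at least $\rho^K\mathsf E[\psi_{2K}(S_2)^2\psi_{1K}(S_1)^2]$. Apply Lemma 1 and the identity $\rho(1+2r_1)^2=(2+\sqrt\rho)^2$. □

3.2. *Lognormal setting.* For $0<q<1$, write $(q)_k=\prod_{i=1}^k(1-q^i)$, allowing $k=\infty$.

THEOREM 2. *In the lognormal setting, with $q=e^{-t_1}$, as $K\to\infty$ and uniformly in $N$,*
$$\sup_{|\beta|=1}\mathsf{MSE}(\tilde\beta)=(A+o(1))\frac{e^{(4t_1+t_2)K^2-t_1K}}{N},\qquad A=\frac1{(q)_\infty^2}\sum_{i=0}^\infty\frac{q^{i(i-1)}}{(q)_i^2}.$$

The bounds of [9] pass through the norms of $\Psi_1$ and $\Psi_1^{-1}$. These norms miss the fact that the noisiest sample moment is multiplied by a very small column of $\Psi_1^{-1}$. We use entrywise estimates instead. The next two lemmas are proved in Section 5.

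LEMMA 2. *Let $q=e^{-t_n}$. For $0\le i,k\le K$,*
$$(\Psi_n^{-1})_{iK}=(-1)^{K-i}\frac{q^{(K^2+K+i^2-i)/2}}{(q)_i(q)_{K-i}},\qquad |(\Psi_n^{-1})_{ik}|\le\frac{q^{(i^2+k^2+|i-k|)/2}}{(q)_\infty^3}. \tag{5}$$

LEMMA 3. *If $g=\sum_ka_k\phi_{nk}$, then $\sum_ka_k^2\lesssim\|g\|_n^2$. Consequently $\kappa_n^2\lesssim\sum_k\phi_{nk}^2$, and $\Lambda_n\asymp e^{4t_nK^2}$ for $1\le n\le m-1$.*

PROOF OF THEOREM 2. The basis functions are martingales, so $\beta=a$. Let $v_l$ be column $l$ of $\Psi_1^{-1}$. Then
$$Y\Psi_1^{-1}\psi_1(S_1)=\sum_{k,l}\beta_k\,\psi_{2k}(S_2)\psi_{1l}(S_1)\,v_l. \tag{6}$$
A Gaussian computation gives
$$\|\psi_{2k}(S_2)\psi_{1l}(S_1)\|_{L^2}=\exp\{(k^2t_2+l^2t_1)/2+2klt_1\}.$$
Since $|i-l|\ge l-i$, (5) gives $|v_l|\lesssim q^{(l^2+l)/2}$. The $(k,l)$ term of (6) therefore has $L^2$ norm
$$\lesssim U_{kl}:=\exp\{k^2t_2/2+(2k-\tfrac12)lt_1\}.$$
For $(k,l)\ne(K,K)$ we have $U_{kl}\lesssim e^{-Kt_1}U_{KK}$. These terms together contribute $o(U_{KK})$, uniformly in $\beta$.

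By (5) and dominated convergence, $|v_K|^2=(A+o(1))q^{K^2+K}$. Hence (6) has $L^2$ norm $(|\beta_K|\sqrt A+o(1))U_{KK}$. Maximize over $\beta$ and use (4). □

**4. Multiperiod problem.**

4.1. *General bound.* The next result applies to any Markov process and any basis. Fix $0\le n\le m-1$ and set
$$\Gamma=\max_{n\le j\le m-1}\mathsf E[h_{j+1}(S_{j+1})^2\kappa_j(S_j)^2],\qquad \Lambda=\max_{n\le j\le m-2}\Lambda_j,\qquad \Theta=\sum_{j>n}\|h_j\|_j^2,$$
with $\Lambda=0$ if $n=m-1$.

THEOREM 3. *For every $K$ and $N$,*
$$\mathsf E\|\hat C_n-C_n\|_n^2\le\frac{(m-n)(\Gamma+2\Lambda\Theta)}{N}\,e^{2(m-n)\Lambda/N}.$$

In Theorem 3 of [9], a fourth moment of the basis is raised to the power $m-n$ and divided by a single factor of $N$. Here each further power of $\Lambda$ comes with its own factor $1/N$.

A matching lower bound requires a normalization of the payoffs. Let $\mathcal H_K$ be the class of payoff sequences with $h_0=0$ and
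$$0\le h_n\le|g_n|\quad\text{for some }g_n\in\mathcal P_n\text{ with }\|g_n\|_n\le1,\qquad n=1,\dots,m.$$
For $M>0$, let $M\mathcal H_K$ be this class multiplied by $M$. Put $\Lambda^*=\max_{0\le n\le m-1}\Lambda_n$.

COROLLARY 1. *We have*
$$\frac{M^2(\Lambda^*-1)}N\le\sup_{h\in M\mathcal H_K}\ \max_n\ \mathsf E\|\hat C_n-C_n\|_n^2\le\frac{3e^2m^2M^2\Lambda^*}N,$$
*the first inequality for all $N$ and the second for $N\ge m\Lambda^*$.*

4.2. *Multiperiod examples.* Lemmas 1 and 3 evaluate $\Lambda^*$. For $M=M_K\ge1$, the mean square errors at all dates tend to zero uniformly over $M\mathcal H_K$ if and only if
$$\frac{NK}{M^2(1+2\max_nr_n)^{2K}}\to\infty\quad\text{(normal)},\qquad \frac N{M^2e^{4t_{m-1}K^2}}\to\infty\quad\text{(lognormal)}.$$
The extremal payoffs in Theorems 1 and 2 have $M^2=\rho^K$ and $M^2=e^{t_2K^2}$, which accounts for the constants there.

Theorem 3 also improves the results of [9] under the payoff condition used there. Let $c=\max_{j\ge1}t_{j+1}/t_j$ and $n\ge1$, and suppose that $\mathsf Eh_j(S_j)^4\le c^{2K}\mathsf E\psi_{jK}(S_j)^4$ for $j>n$. The sufficient constants in [9] are $(m-n)\log(9c)$ for $\log N/K$ and $(6(m-n)+2)t_m$ for $\log N/K^2$.

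In the normal setting, (8) below gives $\mathsf E\psi_{jk}(S_j)^4\le9^k$. By Cauchy–Schwarz, $\Gamma\lesssim K(9c)^K$ and $\Lambda\Theta\lesssim(27c)^K$. In the lognormal setting, $\mathsf E\psi_{jk}(S_j)^4=e^{6k^2t_j}$ and $\mathsf E\phi_{jk}(S_j)^4=e^{4k^2t_j}$, so $\Gamma+\Lambda\Theta\le e^{7t_mK^2+O(K)}$. Thus any constants above $\log(27c)$ and $7t_m$, respectively, suffice at every date.

Corollary 1 does not involve the dimension of $\mathcal P_n$, so the next result gives the critical constants for several assets.

PROPOSITION 1. *Let $W$ be a Brownian motion in $\mathbb R^d$, $d$ fixed, with nonsingular covariance matrix $\Sigma$. Let $\mathcal P_n$ consist of the polynomials of total degree at most $K$, and let $1\le n\le m-1$. If $S=W$, then $\log\Lambda_n\sim2K\log(1+2r_n)$. If $S^i(t)=e^{W^i(t)-\Sigma_{ii}t/2}$, then $\log\Lambda_n\sim4t_nK^2\max_i\Sigma_{ii}$.*

4.3. *Other moments and the price.* We return to one dimension. Let $\ell_K=K$ in the normal setting and $\ell_K=K^2$ in the lognormal setting. For $p>1$ and $1\le j\le m-1$, define
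$$\omega_j(p)=\begin{cases}\log\max\{1,\ p(1+r_j)-1\},&\text{normal},\\[2pt] \max_{0\le a,b\le1}Q_j(a,b),&\text{lognormal},\end{cases}$$
where
$$Q_j(a,b)=(p/2-1)(t_ja^2+t_{j+1}b^2)+p\,t_jab.$$
In both settings $\omega_j(p)=0$ exactly when $p\le2/(1+r_j)$. For larger $p$, the maximum of $Q_j$ is attained at $(1,b_j)$, where
$$b_j=\min\{1,\ pr_j^2/(2-p)\}\ \text{ if }p<2,\qquad b_j=1\ \text{ if }p\ge2. \tag{7}$$
For $p\ge2$ this follows from monotonicity. For $p<2$ it follows from homogeneity and the inequality $Q_j(1,b)\ge Q_j(b,1)$. Note that $b_j\ge r_j$ when $p>2/(1+r_j)$.

THEOREM 4. *In either setting, let $p>1$, $0\le n\le m-1$ and $\delta>0$, and put*
$$\nu=\frac p{p-1}\max_{\max(n,1)\le j\le m-1}\omega_j(p),\qquad \mathcal E=\sup_{h\in\mathcal H_K}\mathsf E\|\hat C_n-C_n\|_n^p.$$
*If $\log N\ge(\nu+\delta)\ell_K$, then $\mathcal E\to0$. If $\log N\le(\nu-\delta)\ell_K$, then $\mathcal E\to\infty$.*

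For $n=0$, $\mathcal E$ is the worst-case value of $\mathsf E|\hat V_0-V_0|^p$. For $p=2$, the constants are $2\log(1+2\max_{j\ge n}r_j)$ and $4t_{m-1}$. For $p\le2/(1+\max_jr_j)$, the constant is zero. The exponential requirement for this class is thus caused by rare paths, which low moments do not detect.

4.4. *A fixed option.* The payoffs that attain the bounds above change with $K$. In the lognormal setting, ordinary options behave almost as badly.

THEOREM 5. *In the lognormal setting, let $m\ge3$, and let $h_0,\dots,h_m$ be fixed nonnegative functions with $h_n(x)\lesssim(1+x)^L$ for some $L$. Put $f(x)=\mathsf E[h_m(xS_m)]$, and suppose that no polynomial agrees with $f$ at all the points $e^{lt_{m-1}}$, $l=0,1,2,\dots$. Then $V_0$ is bounded in $K$, and the following hold.*

(i) *If $N\ge e^{4t_{m-2}K^2}$, then $\mathsf E(\hat V_0-V_0)^2\lesssim e^{4t_{m-2}K^2}/N$.*

(ii) *There is a constant $D$ such that, for all $N$ and all large $K$ of one parity,*
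$$\mathsf E\hat V_0^2\ge e^{4t_{m-2}K^2-DK}/N.$$

A put with any positive strike satisfies the hypothesis, because $f>0$ and $f(x)\to0$ as $x\to\infty$. A call satisfies it by put–call parity.

In the Black–Scholes model with volatility $\sigma$, the spot price and the discounting can be absorbed into the payoffs, and $t_n$ is replaced by $\sigma^2t_n$. The critical value of $\log N$ for a Bermudan put or call is therefore $4\sigma^2t_{m-2}K^2+O(K)$. Above it, the sampling error vanishes in mean square. Below it, the mean square error about any fixed number, including the true price, is unbounded.

**5. Proofs for the single-period problem.**

5.1. *Normal setting.*

PROOF OF LEMMA 1. Write $r=r_n$. By Lemma 1 of [9], which also covers $r=1$,
$$w_{kl}:=\mathsf E[\psi_{n+1,k}(S_{n+1})^2\psi_{nl}(S_n)^2]=\sum_ir^{2i}\binom{2i}i\binom ki\binom li. \tag{8}$$
Cauchy–Schwarz gives $w_{kl}\le\sqrt{w_{kk}w_{ll}}$. Let $(\pi_i)$ be the binomial distribution with parameters $k$ and $2r/(1+2r)$. Since $4^{-i}\binom{2i}i\asymp(i+1)^{-1/2}$,
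$$w_{kk}\asymp(1+2r)^{2k}\sum_{i=0}^k(i+1)^{-1/2}\pi_i^2.$$
The standard binomial estimates
$$\max_i\pi_i\asymp\sum_i\pi_i^2\asymp(k+1)^{-1/2},\qquad \sum_i\frac{\pi_i}{i+1}\lesssim\frac1{k+1}$$
now give $w_{kk}\asymp(1+2r)^{2k}/(k+1)$.

Clearly $\Lambda_n\ge w_{KK}$. A unit vector in $\mathcal P_{n+1}$ has coefficients bounded by one, so
$$\Lambda_n^{1/2}\le\sum_k\Big(\sum_lw_{kl}\Big)^{1/2}\le\sum_kw_{kk}^{1/4}\Big(\sum_lw_{ll}^{1/2}\Big)^{1/2}\lesssim w_{KK}^{1/2}.$$
The last step uses the geometric growth of $w_{kk}$. □

5.2. *Lognormal setting.*

PROOF OF LEMMA 2. Put $x_l=q^{-l}$, so that $(\Psi_n)_{kl}=x_l^k$. Then $(\Psi_n^{-1})_{ik}$ is the coefficient of $x^k$ in the Lagrange polynomial $\prod_{j\ne i}(x-x_j)/(x_i-x_j)$. The denominator is
$$\prod_{j\ne i}(x_i-x_j)=(-1)^{K-i}q^{-(K^2+K+i^2-i)/2}(q)_i(q)_{K-i},$$
which proves the first formula.

Up to sign, the coefficient of $x^k$ in the numerator is the elementary symmetric function of degree $K-k$ in the $x_j$, $j\ne i$. It is at most the same function of the infinite sequence $x_K,qx_K,q^2x_K,\dots$. Summing geometric series shows that the latter equals
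$$\frac{x_{k+1}\cdots x_K}{(q)_{K-k}}=\frac{q^{-(K^2+K-k^2-k)/2}}{(q)_{K-k}}.$$
Hence $|(\Psi_n^{-1})_{ik}|\le(q)_\infty^{-3}q^{(i^2+k^2+k-i)/2}$. The symmetry of $\Psi_n^{-1}$ completes the proof. □

PROOF OF LEMMA 3. By (5), the inverse Gram matrix of the $\phi_{nk}$ has entries $O(q^{|i-k|/2})$. Its row sums are bounded, and hence so is its operator norm. This gives the first two claims.

Next, $\mathsf E[\phi_{n+1,k}(S_{n+1})^2\phi_{nl}(S_n)^2]=e^{4t_nkl}$. Using (1),
$$e^{4t_nK^2}\le\Lambda_n\le\mathsf E[\kappa_{n+1}(S_{n+1})^2\kappa_n(S_n)^2]\lesssim\sum_{k,l\le K}e^{4t_nkl}\lesssim e^{4t_nK^2}.\qquad\square$$

**6. Proofs for the multiperiod problem.** The upper bounds all start from the decomposition
$$\hat C_j-C_j=\Pi_j(\hat V_{j+1}-V_{j+1})+(\hat\Pi_j-\Pi_j)\hat V_{j+1}. \tag{9}$$
The first term is $\mathcal F_{j+1}$-measurable and has norm at most $\|\hat C_{j+1}-C_{j+1}\|_{j+1}$. The second has conditional mean zero given $\mathcal F_{j+1}$.

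6.1. *General bound.*

PROOF OF THEOREM 3. Let $e_j=\mathsf E\|\hat C_j-C_j\|_j^2$. The two terms of (9) are orthogonal. Apply (3) conditionally, together with $\hat V_{j+1}^2\le h_{j+1}^2+\hat C_{j+1}^2$ and $\hat C_{j+1}\in\mathcal P_{j+1}$. For $n\le j\le m-1$ this gives
$$e_j\le e_{j+1}+\frac{\Gamma+\Lambda\,\mathsf E\|\hat C_{j+1}\|_{j+1}^2}N.$$
For $j=m-1$ we have used $\hat C_m=0$. By (2), $\mathsf E\|\hat C_{j+1}\|_{j+1}^2\le2\Theta+2e_{j+1}$. Therefore
$$e_j\le(1+2\Lambda/N)\,e_{j+1}+(\Gamma+2\Lambda\Theta)/N.$$
Iterate from $e_m=0$. □

PROOF OF COROLLARY 1. On $M\mathcal H_K$ we have $\Gamma\le M^2\Lambda^*$ and $\Theta\le mM^2$, which gives the upper bound. For the lower bound, choose $j$ with $\Lambda_j=\Lambda^*$ and a unit vector $g$ attaining $\Lambda_j$. Set $h_{j+1}=M|g|$ and all other payoffs to zero. Then $\hat V_{j+1}=V_{j+1}=h_{j+1}$, and (3) applies. □

6.2. *Other moments and the price.* We need three lemmas. Put
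$$A_j(p)=\|\kappa_j(S_j)\kappa_{j+1}(S_{j+1})\|_{L^p}.$$

LEMMA 4. *For $p>1$ and $1\le j\le m-1$, $A_j(p)\le\exp\{(\omega_j(p)+o(1))\ell_K\}$.*

PROOF. In the normal setting, Mehler's formula [16] gives, for $u>1$,
$$\sum_{k\le K}H_k(x)^2\le u^K\sum_{k\ge0}u^{-k}H_k(x)^2=\frac{u^K}{\sqrt{1-u^{-2}}}\,e^{x^2/(1+u)}. \tag{10}$$
The variables $X=S_j/\sqrt{t_j}$ and $X'=S_{j+1}/\sqrt{t_{j+1}}$ are standard normal with correlation $r_j$. Thus $\mathsf E\exp\{p(X^2+X'^2)/(2+2u)\}$ is finite when $1+u>p(1+r_j)$. For every such $u>1$ we get $A_j(p)\lesssim u^K$.

In the lognormal setting, use $\kappa_n\lesssim\sum_k\phi_{nk}$ and the identity
$$\|\phi_{jk}(S_j)\phi_{j+1,l}(S_{j+1})\|_{L^p}=\exp\{K^2Q_j(k/K,l/K)\}.\qquad\square$$

The next lemma identifies the rare paths that are responsible for the error.

LEMMA 5. *Suppose that $\omega_j(p)>0$. There are constants $I,J>0$ with $J-I/p=\omega_j(p)$, unit vectors $g\in\mathcal P_{j+1}$ and events $B$ such that*
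$$\mathsf P(B)=e^{-(I+o(1))\ell_K},\qquad |g(S_{j+1})R_j(S_j,0)|\ge e^{(J-o(1))\ell_K}\ \text{ on }B.$$
*In the lognormal setting, the terms $o(1)$ are $O(1/K)$. If moreover $p=2$, then $g=\phi_{j+1,K}$ and $W(t_{j+1})\ge2K(t_j+t_{j+1})$ on $B$.*

PROOF. *Normal setting.* Let $u=p(1+r_j)-1>1$ and $z=\sqrt u+1/\sqrt u>2$. Let $B$ be the event that $X$ and $X'$ both lie in $[z\sqrt K,z\sqrt K+1]$. Its probability has the stated form with
$$I=z^2/(1+r_j)=p(1+1/u).$$

Suppose that $x>0$ and $x^2\ge4l$. The recurrence $He_{i+1}=xHe_i-iHe_{i-1}$ and induction give
$$He_{i+1}(x)/He_i(x)\ge\tfrac12\big(x+\sqrt{x^2-4i}\big),\qquad 0\le i<l.$$
Multiply these inequalities and use Stirling's formula. For $l\in\{K,K+1\}$ and $x\ge z\sqrt K$, we obtain
$$\frac{\log H_l(x)}K\ge\frac12+\int_0^1\log\frac{z+\sqrt{z^2-4v}}2\,dv-o(1)=\frac J2-o(1),$$
where $J=\log u+1+1/u$. The integral is evaluated by substituting $v=y(z-y)$.

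The Christoffel–Darboux formula reads
$$R_j(S_j,0)=\sqrt{K+1}\;\frac{H_{K+1}(X)H_K(0)-H_K(X)H_{K+1}(0)}X.$$
Here $H_l(0)=0$ for odd $l$, while $H_l(0)^2=2^{-l}\binom l{l/2}\ge1/(l+1)$ for even $l$. Hence $|R_j(S_j,0)|\ge e^{(J/2-o(1))K}$ on $B$. Take $g=\psi_{j+1,K}$, and note that $J-I/p=\log u$.

*Lognormal setting.* For any date $n\ge1$ and any $z>2$, the condition $W(t_n)\ge zKt_n$ implies
$$\phi_{nk}(S_n)\le\varepsilon_K^{K-k}\phi_{nK}(S_n)\quad(k\le K),\qquad \varepsilon_K=e^{-(z-2)Kt_n}. \tag{11}$$
Let $q=e^{-t_j}$. Since $\psi_j(0)=(1,0,\dots,0)^\top$, we have
$$R_j(x,0)=\sum_k(\Psi_j^{-1})_{0k}\,q^{-k^2/2}\phi_{jk}(x).$$
By (5), the $k$th coefficient is $O(q^{k/2})$, and the last has modulus at least $q^{K/2}$. So (11) gives, for large $K$,
$$|R_j(S_j,0)|\ge\tfrac12q^{K/2}\phi_{jK}(S_j)\qquad\text{when }W(t_j)\ge zKt_j. \tag{12}$$

Write $s=t_j$, $t=t_{j+1}$, $b=b_j$ and $v=s+2sb+tb^2$. Let $g=\phi_{j+1,\lfloor bK\rfloor}$, and let $B$ be the event
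$$W(s)-pKs(1+b)\in[0,1],\qquad W(t)-pK(s+tb)\in[0,1].$$
Then $\log\mathsf P(B)=-IK^2+O(K)$ with $I=p^2v/2$. On $B$,
$$\log\big(\phi_{jK}(S_j)\,g(S_{j+1})\big)=JK^2+O(K),\qquad J=pv-s-tb^2.$$
Estimate (12) applies because $p(1+b)\ge p(1+r_j)>2$. Finally, $J-I/p=Q_j(1,b)=\omega_j(p)$. □

A projection damps polynomials of high degree, so one might expect an error made at date $j$ to disappear before time zero. The maximum in the recursion prevents this. It turns an oscillating error into an upward bias.

LEMMA 6. *For any nonnegative payoffs, $p\ge1$, $j\ge1$ and $0\le n\le j\le m-1$,*
$$\mathsf E\|\hat C_n\|_n^p\ge D_K^{-p}\,\mathsf E|\hat C_j(0)|^p,$$
*where $D_K=O(K^2)$ in the normal setting and $D_K=e^{O(K)}$ in the lognormal setting.*

PROOF. By (1), $\int\hat C_i\,d\mu_i$ is a sample mean of values of $\hat V_{i+1}$. It is therefore nonnegative, and its conditional mean given $\mathcal F_{i+1}$ is
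$$\int\hat V_{i+1}\,d\mu_{i+1}\ge\int\hat C_{i+1}\,d\mu_{i+1}.$$
For $n<j$, iteration gives
$$\mathsf E\big[\|\hat C_n\|_n\,\big|\,\mathcal F_j\big]\ge\int\hat V_j\,d\mu_j\ge\int\hat C_j^+\,d\mu_j\ge\frac12\int|\hat C_j|\,d\mu_j.$$
The last step uses $\int\hat C_j\,d\mu_j\ge0$. For $n=j$, the inequality between the outer terms is immediate.

By Jensen's inequality, it remains to show that $|g(0)|\le\frac12D_K\int|g|\,d\mu_j$ for all $g\in\mathcal P_j$. The density of $\mu_j$ is bounded below on $[-1,1]$ in the normal setting and on $[1,3]$ in the lognormal setting. Expand $g$ in the Legendre polynomials of this interval. The $k$th coefficient is $\lesssim(k+1)\int|g|\,d\mu_j$. The $k$th polynomial has modulus at most $1$ at the origin in the first case, and at most $4^k$ in the second. Summing over $k\le K$ completes the proof. □

PROOF OF THEOREM 4. *Convergence.* Let $Z_1,\dots,Z_N$ be independent copies of a random vector $Z$ in a Hilbert space. Symmetrization and the Kahane–Khintchine and Rosenthal inequalities [13] give
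$$\mathsf E\Big\|\sum_i(Z_i-\mathsf EZ)\Big\|^p\lesssim N\,\mathsf E\|Z\|^p+\mathbf 1_{\{p>2\}}\big(N\,\mathsf E\|Z\|^2\big)^{p/2},$$
with a constant depending only on $p$. Take $Z=f(S_{j+1})R_j(S_j,\cdot)$, where $|f|\le\kappa_{j+1}$. Then
$$\big(\mathsf E\|(\hat\Pi_j-\Pi_j)f\|_j^p\big)^{1/p}\lesssim\eta_j:=N^{1/p-1}A_j(p)+\mathbf 1_{\{p>2\}}N^{-1/2}A_j(2).$$

We have $A_j(1)\le K+1$, so Hölder's inequality gives $A_j(2)^2\le(K+1)A_j(p)^{p/(p-1)}$ for $p>2$. Also $A_0(p)\le A_1(p)$, because $\kappa_2\ge1$. Lemma 4 now shows that $\eta_j\to0$ for all $j\ge n$ when $\log N\ge(\nu+\delta)\ell_K$.

For payoffs in $\mathcal H_K$, (1) and (2) give
$$\hat V_{j+1}\le\big(1+\sqrt m+\|\hat C_{j+1}-C_{j+1}\|_{j+1}\big)\kappa_{j+1}.$$
Let $E_j=(\mathsf E\|\hat C_j-C_j\|_j^p)^{1/p}$. Conditioning on $\mathcal F_{j+1}$ in (9) yields
$$E_j\le E_{j+1}+O(\eta_j)\,(1+\sqrt m+E_{j+1}).$$
Since $E_m=0$, we conclude that $E_n\to0$, uniformly over $\mathcal H_K$.

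*Divergence.* We may assume that $\nu>0$. Choose $j$ attaining the maximum in the definition of $\nu$, and take $g$, $B$, $I$ and $J$ from Lemma 5. Set $h_{j+1}=|g|$ and all other payoffs to zero. Then $\hat C_j(0)=N^{-1}\sum_i\xi_i$, where the $\xi_i$ are independent copies of
$$\xi=|g(S_{j+1})|\,R_j(S_j,0).$$
On $B$ we have $|\xi|\ge2T$, with $T=e^{(J-o(1))\ell_K}$. By Cauchy–Schwarz, $\mathsf E|\xi|\le\kappa_j(0)\lesssim\sqrt K$.

Markov's inequality has two consequences. First, $\mathsf P(|\xi|\le T)\ge1/2$ for large $K$. Second, $J\le I$, and hence $\nu=(pJ-I)/(p-1)\le I$. In particular, $N\mathsf P(B)\le1$ for large $K$.

Let $(\xi_i')$ be an independent copy of $(\xi_i)$. Then $\mathsf P(|\xi_i-\xi_i'|\ge T)\ge\mathsf P(B)/2$. Lévy's inequality for symmetric summands [13] gives
$$\begin{aligned}\mathsf P\Big(\Big|\sum_i\xi_i\Big|\ge\frac T2\Big)&\ge\frac12\,\mathsf P\Big(\Big|\sum_i(\xi_i-\xi_i')\Big|\ge T\Big)\\&\ge\frac14\,\mathsf P\Big(\max_i|\xi_i-\xi_i'|\ge T\Big)\ge\frac{N\mathsf P(B)}{16}.\end{aligned}$$
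Consequently,
$$\mathsf E|\hat C_j(0)|^p\ge N^{1-p}e^{(pJ-I-o(1))\ell_K}\ge e^{((p-1)\delta-o(1))\ell_K}.$$
Since $\log D_K=o(\ell_K)$, Lemma 6 shows that $\mathsf E\|\hat C_n\|_n^p\to\infty$. By (2), $\|C_n\|_n\le1$, so $\mathcal E\to\infty$. □

PROOF OF PROPOSITION 1. Restricting to polynomials in one coordinate can only decrease $\Lambda_n$. The lower bounds therefore follow from Lemmas 1 and 3 after a time change.

For the normal upper bound, change coordinates so that $\Sigma$ is the identity. The product form of (10) gives $\kappa_n(x)^2\lesssim u^Ke^{|x|^2/(t_n(1+u))}$. As in Lemma 4, $\Lambda_n\le A_n(2)^2\lesssim u^{2K}$ for every $u>1+2r_n$.

For the lognormal upper bound, put $\phi_{n\alpha}(S_n)=\exp\{\alpha^\top W(t_n)-t_n\alpha^\top\Sigma\alpha\}$ for multi-indices $\alpha$ of order at most $K$. The Gram matrix of these functions has entries $\exp\{-t_n(\alpha-\alpha')^\top\Sigma(\alpha-\alpha')/2\}$. Hence
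$$\Big\|\sum_\alpha a_\alpha\phi_{n\alpha}\Big\|_n^2=\mathsf E\Big|\sum_\alpha a_\alpha e^{\mathrm i\alpha^\top W(t_n)}\Big|^2\gtrsim\sum_\alpha a_\alpha^2,$$
because the density of $W(t_n)$ is bounded below on $[-\pi,\pi]^d$. As in Lemma 3, $\Lambda_n\lesssim\sum_{\alpha,\alpha'}e^{4t_n\alpha^\top\Sigma\alpha'}$. This sum has polynomially many terms, and $\alpha^\top\Sigma\alpha'\le K^2\max_i\Sigma_{ii}$. □

6.3. *A fixed option.* The main step is to show that the exact projection of a fixed payoff already contains enough of the highest power to act as a worst-case input at the preceding date.

LEMMA 7. *Under the hypotheses of Theorem 5, let $z>2$. There is a $\theta>0$ such that, for all large $K$ of one parity,*
$$C_{m-1}(S_{m-1})\gtrsim\theta^K\phi_{m-1,K}(S_{m-1})\qquad\text{when }W(t_{m-1})\ge zKt_{m-1}.$$

PROOF. We drop the date index $m-1$ from $\psi$, $\phi$ and $\Psi$, and put $q=e^{-t_{m-1}}$ and $x_l=q^{-l}$. Let $P_k$ be the orthonormal polynomials of $\mu_{m-1}$, with positive leading coefficients. Then
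$$C_{m-1}=\sum_{k\le K}c_kP_k,\qquad c_k=\mathsf E[h_m(S_m)P_k(S_{m-1})],$$
and the $c_k$ do not depend on $K$. We first find their asymptotic behavior.

Weighting the probability measure by $\psi_l(S_{m-1})$ shifts $W(t_m)$ by $lt_{m-1}$. Hence $\mathsf E[h_m(S_m)\psi_l(S_{m-1})]=f(x_l)$. If we write $C_{m-1}=\sum_k\beta_k\psi_k$, the normal equations become
$$\sum_{k=0}^K\beta_kx_l^k=f(x_l),\qquad l=0,\dots,K. \tag{13}$$
By (5),
$$\beta_K=(-1)^K\frac{q^{(K^2+K)/2}}{(q)_K}\,F(q^K),\qquad F(w):=\sum_{l\ge0}\frac{f(x_l)}{(q)_l}\prod_{i=0}^{l-1}(w-q^i).$$
Indeed, at $w=q^K$ the product equals $(-1)^lq^{l(l-1)/2}(q)_K/(q)_{K-l}$ for $l\le K$, and it vanishes for $l>K$.

The coefficient of $\psi_K$ in $P_K$ is $((\Psi^{-1})_{KK})^{1/2}=q^{K^2/2}(q)_K^{-1/2}$. Therefore
$$c_K=(-1)^Kq^{K/2}(q)_K^{-1/2}F(q^K). \tag{14}$$

The growth condition gives $f(x_l)\lesssim q^{-Ll}$. For $|w|\le\eta$, the product in $F$ is $O((2\eta)^l)$, because $q^i\le\eta$ for all but finitely many $i$. Taking $2\eta<q^L$ shows that $F$ is analytic near zero.

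Suppose that $F$ vanished identically there. Then $c_K=0$ for all large $K$, so $C_{m-1}$ would eventually be independent of $K$. By (13), a single polynomial would agree with $f$ at every $x_l$, contrary to the hypothesis.

Thus $F(w)\sim\gamma w^k$ as $w\to0$, for some real $\gamma\ne0$ and some integer $k\ge0$. With $\theta=q^{k+1/2}$, (14) gives
$$c_K\sim(-1)^K\gamma\,(q)_\infty^{-1/2}\theta^K.$$
Hence $|c_i|\lesssim\theta^i$ for all $i$, and $c_K\gtrsim\theta^K$ for all large $K$ of one parity.

By Lemma 3, the coefficients of $P_i$ in the basis $\phi_0,\dots,\phi_i$ are uniformly bounded. The coefficient of $\phi_K$ in $P_K$ is $(q)_K^{-1/2}\ge1$. In the stated region, (11) therefore gives
$$P_K\ge(1-O(\varepsilon_K))\phi_K,\qquad |P_i|\lesssim\varepsilon_K^{K-i}\phi_K.$$
It follows that
$$\sum_{i<K}|c_iP_i|\lesssim\theta^K\phi_K\sum_{l\ge1}(\varepsilon_K/\theta)^l=o(\theta^K\phi_K).$$
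The term $c_KP_K$ dominates, which proves the lemma. □

PROOF OF THEOREM 5. The boundedness of $V_0$ follows from (2).

For (i), apply Theorem 3 with $n=0$. The quantity $\Theta$ does not depend on $K$, and $\Lambda\asymp e^{4t_{m-2}K^2}$ by Lemma 3. The same lemma and the identity
$$\mathsf E[S_{j+1}^{2L}\phi_{jk}(S_j)^2]=e^{4Lkt_j}\,\mathsf E[S_{j+1}^{2L}]$$
give $\Gamma\le e^{O(K)}$. Since $|\hat V_0-V_0|\le|\hat C_0-C_0|$, (i) follows.

For (ii), let $j=m-2\ge1$. The first regression is unbiased, so $\mathsf E\hat C_{m-1}(y)=C_{m-1}(y)$ for every $y$. Since $\hat V_{m-1}\ge\hat C_{m-1}^+$, Jensen's inequality gives
$$\mathsf E[\hat V_{m-1}(y)^2]\ge C_{m-1}^+(y)^2.$$
Given $\mathcal F_{m-1}$, the variable $\hat C_j(0)$ is the mean of $N$ independent and identically distributed terms. The second moment of such a mean is at least $1/N$ times the second moment of one term. Therefore
$$\mathsf E[\hat C_j(0)^2]\ge\frac1N\,\mathsf E\big[C_{m-1}^+(S_{m-1})^2R_j(S_j,0)^2\big].$$

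Restrict the last expectation to the event $B$ of Lemma 5, with $p=2$. On this event, Lemma 7 applies with $z=2+2t_{m-2}/t_{m-1}$. For large $K$ of the parity given there, we obtain
$$\mathsf E[\hat C_j(0)^2]\ge\frac1Ne^{(2J-I)K^2-O(K)}=\frac1Ne^{4t_{m-2}K^2-O(K)},$$
because $2J-I=2\omega_j(2)=4t_j$. Finally, $\hat V_0\ge\hat C_0\ge0$, and Lemma 6 with $n=0$ gives (ii). □

**7. Concluding remarks.** The critical rate is set by a single pair of consecutive dates. In mean square, this is the pair with the largest correlation for Brownian motion and the last pair for geometric Brownian motion. A fixed put or call escapes only the last period, because the first regression returns a polynomial that is nearly a worst case for the second.

Our results rely on the exact Gram matrix and on independent batches of paths, and they make no claim about ordinary least squares or truncated estimators. We have not determined the rate in Theorem 5 along the other parity of $K$, where the leading coefficient of $C_{m-1}$ is negative and the maximum removes its tail. The exact rate for a fixed payoff in the normal setting also remains open.
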